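\documentclass[reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[a4paper]{geometry}
\usepackage{mathtools, amssymb, amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\di}{\,\mathrm{d}}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\diam}{diam}

\title[Short proofs of uniqueness of Kantorovich potentials]{Short Proofs of Qualitative and Quantitative Uniqueness of Kantorovich Potentials}
\author{Claude}
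\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give short proofs of Ford's two main theorems on the uniqueness of optimal dual potentials in optimal transport. Both proofs compare two potentials directly.

For the qualitative theorem, we show that the difference of two potentials has zero derivative at every point of the support of the source, relative to that support. Uniqueness for rectifiably connected supports then follows from the mean value theorem.

For the quantitative theorem, we add a forward increment of one potential to a backward increment of the other and integrate along a curve. This needs no description of the set of optimisers, and it improves the constant. An example shows that, in high dimension, the exponent is optimal and a connected support does not guarantee uniqueness.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

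\section{Introduction}

Let $\rho$ and $\mu$ be probability measures on $\R^d$, let $\Pi(\rho,\mu)$ be the set of their couplings, and let $c$ be a real-valued cost. We consider the transport problem
\begin{equation}
\label{eq: primal}
    \min_{\gamma\in\Pi(\rho,\mu)}\int c\di\gamma
\end{equation}
together with its dual
\begin{equation}
\label{eq: dual}
    \max\left\{\int\phi\di\rho+\int\psi\di\mu \;:\; \phi\in L^1(\rho),\ \psi\in L^1(\mu),\ \phi(x)+\psi(y)\le c(x,y)\ \text{for all } x,y\right\}.
\end{equation}
Write $\Phi_c(\rho,\mu)$ for the set of \emph{Kantorovich potentials}, that is, of first components of optimal pairs $(\phi,\psi)$. Its size modulo constants is measured by
\begin{equation*}
    \diam_{L^\infty}(\Phi_c(\rho,\mu)):=\sup_{\phi_0,\phi_1\in\Phi_c(\rho,\mu)}\ \inf_{l\in\R}\|\phi_1-\phi_0-l\|_{L^\infty(\rho)}.
\end{equation*}
The two main theorems of Ford \cite{ford} say that this diameter
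\begin{enumerate}[label=(\Roman*)]
    \item vanishes when $\spt\rho$ is connected by curves of finite length, and
    \item is small when $\spt\rho$ is close to a set connected by curves of bounded length and curvature.
\end{enumerate}
Our aim is to give simpler proofs of both. The only result from optimal transport that we use without proof is Kantorovich duality.

\subsection{Contributions to qualitative uniqueness}

Call a set \emph{rectifiably connected} if any two of its points are joined within it by a curve of finite length, or equivalently by a Lipschitz curve.

\begin{theorem}[{\cite[Theorem 1.2]{ford}}]
\label{thm: qualitative}
Let $c\in\CC^1(\R^d\times\R^d)$ satisfy $|c(x,y)|\le a(x)+b(y)$, where $a\in L^1(\rho)$ and $b\in L^1(\mu)$ are real-valued and upper semi-continuous. If $\spt\rho$ is rectifiably connected and $\spt\mu$ is bounded, then \eqref{eq: dual} has an optimiser $(\phi,\psi)$, and every optimiser agrees $\rho$-a.e.\ and $\mu$-a.e.\ with $(\phi+l,\psi-l)$ for some $l\in\R$.
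\end{theorem}

The proof in \cite{ford} differentiates each potential almost everywhere along a curve, using Rademacher's theorem. We differentiate neither potential. Their difference turns out to have zero derivative at \emph{every} point of the curve, so elementary calculus suffices.

\subsection{Contributions to quantitative uniqueness}

Let $\X,\Y\subseteq\R^d$ and $\alpha\in(0,1]$. Of a cost $c\in\CC^{1,\alpha}(\X\times\Y)$ we use only that it is bounded, continuous and differentiable in $x$, and that there is $L>0$ such that, for all $x,x'\in\X$ and $y\in\Y$,
\begin{equation}
\label{eq: cost}
\begin{gathered}
    |c(x,y)-c(x',y)|\le L\|x-x'\|,\qquad \|\nabla_xc(x,y)\|\le L,\\
    \|\nabla_xc(x,y)-\nabla_xc(x',y)\|\le L\|x-x'\|^\alpha.
\end{gathered}
\end{equation}
On irregular sets $\X$ the Lipschitz bound has to be read as part of the definition of $\CC^{1,\alpha}$, both here and in \cite{ford}; see Remark \ref{rmk: Lipschitz}. For $\Omega\subseteq\R^d$, put
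\begin{equation*}
    C_\Omega:=\sup_{z,z'\in\Omega}\ \inf_\omega\ \Big(\|\dot\omega\|_{L^\infty}+|\ddot\omega|([0,1])\Big).
\end{equation*}
Here $\omega:[0,1]\to\Omega$ ranges over Lipschitz curves from $z'$ to $z$ whose velocity has bounded variation, and $|\ddot\omega|$ is the variation measure of that velocity. We write $d_H$ for the Hausdorff distance, and $\PP(\X)$ for the probability measures concentrated on a Borel subset of $\X$.

\begin{theorem}
\label{thm: quantitative}
Let $c\in\CC^{1,\alpha}(\X\times\Y)$, with $L$ as in \eqref{eq: cost}, and let $\Omega\subseteq\X$ have $C_\Omega<+\infty$. For every $\rho\in\PP(\X)$ and $\mu\in\PP(\Y)$, Kantorovich potentials exist and
\begin{equation*}
    \diam_{L^\infty}(\Phi_c(\rho,\mu))\le 9L\Big((1+C_\Omega)\,d_H(\spt\rho,\Omega)^{\alpha/(1+\alpha)}+d_H(\spt\rho,\Omega)\Big).
\end{equation*}
\end{theorem}

This contains \cite[Theorem 1.5]{ford}, in which both terms carry the factor $(1+C_\Omega)^2$.

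Ford asks in \cite[Section 1.5]{ford} whether the exponent $\alpha/(1+\alpha)$ is optimal, and whether Theorem \ref{thm: qualitative} holds for supports that are merely connected. In sufficiently high dimension, Proposition \ref{prop: example} answers yes to the first question and no to the second. It is independent of the proofs of the two theorems.

\subsection{Comparing two potentials}

We describe the idea for $c(x,y)=-\langle x,y\rangle$. If an optimal plan sends $x$ to $y$, then $-y$ is a supergradient at $x$ of every potential. Take two potentials $\phi_0,\phi_1$ and set $u=\phi_1-\phi_0$.

Using one potential at $(x,y)$ and the other at a second such pair $(x',y')$ gives
\begin{equation*}
    |u(x')-u(x)|\le\langle x'-x,\,y'-y\rangle.
\end{equation*}
As $x'\to x$, we are free to choose $y$ \emph{afterwards}, as a limit point of the $y'$. The right-hand side is then $o(\|x'-x\|)$, which gives Theorem \ref{thm: qualitative}.

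Using both potentials at the same pair, but in opposite directions, eliminates $y$:
\begin{equation*}
    \big[\phi_1(x+v)-\phi_1(x)\big]+\big[\phi_0(x-v)-\phi_0(x)\big]\le0.
\end{equation*}
Now integrate along a curve, with $v$ a small step along it. Up to normalisation, the first bracket yields the total increment of $\phi_1$, and the second yields minus that of $\phi_0$. So the increment of $u$ is bounded by the errors caused by the curve bending and leaving the support. This gives Theorem \ref{thm: quantitative}.

\subsection{Related works}

Dual uniqueness is classical when $\spt\rho$ is the closure of a connected open set; see \cite[Proposition 7.18]{santambrogio}, and \cite{staudt} for extensions. A version of Theorem \ref{thm: qualitative} appears already in Ford's report \cite[Theorem 5.4]{fordreport}. In mechanism design, the analogous uniqueness of payments on smoothly connected domains goes back to Holmstr\"om \cite{holmstrom}; see also \cite{milgromsegal}. Combining the optimality inequalities at two points is standard in that subject. Our passage to a limit point of the $y'$ is the compactness step in Danskin's theorem \cite{danskin}.

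The only earlier proof of the quantitative theorem that we know is that of \cite[Sections 4 and 5.1]{ford}. It describes $\Phi_c(\rho,\mu)$ by half-spaces, defined through infima over finite chains in the supports of optimal plans. It then estimates a chain that follows a curve by summation by parts, and optimises over the length of the chain. We take from \cite[Lemma 4.4]{ford} the observation that the error is a second difference of the cost along the curve, with a H\"older part and a curvature part. In our proof this second difference comes from a single inequality at a single point. The half-spaces, the chains, and the summation by parts with its boundary terms are all avoided.

Our example adapts Whitney's phenomenon \cite{whitney} of a function that is not constant on an arc of critical points. Its connection with snowflake arcs is well known; see \cite{norton}.

\subsection{Open problems}

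Our example does not determine the smallest dimension in which the exponent is optimal, or in which uniqueness can fail for a connected support. We also leave untouched Ford's question of removing the boundedness of $\spt\mu$ from Theorem \ref{thm: qualitative}.

\subsection{Structure of the paper}

\begin{itemize}
    \item Section \ref{sec: potentials} recalls duality and selects Lipschitz representatives of the potentials.
    \item Section \ref{sec: qualitative} contains the proof of Theorem \ref{thm: qualitative}.
    \item Section \ref{sec: quantitative} contains the proof of Theorem \ref{thm: quantitative}, followed by the example.
\end{itemize}

\section{Kantorovich potentials}
\label{sec: potentials}

\subsection{Duality}

As in \cite{ford}, potentials are defined pointwise and may take the value $-\infty$. It therefore makes no difference whether the constraint in \eqref{eq: dual} is imposed everywhere or only on a product of sets of full measure. The following setting covers both theorems.

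\begin{assumption}
\label{ass: setting}
We have $\rho\in\PP(\X)$ and $\mu\in\PP(\Y)$. The cost is continuous on $\X\times\Y$, and $|c(x,y)|\le A(x)$ for a continuous $A\in L^1(\rho)$. The functions $c(\cdot,y)$ are Lipschitz on each bounded subset of $\X$, uniformly in $y\in\Y$.
\end{assumption}

In this setting, Kantorovich duality \cite[Theorem 5.10]{villani} states that \eqref{eq: primal} and \eqref{eq: dual} both have optimisers, and that their values are equal and finite.\footnote{The theorem is stated for Polish spaces, which include open and closed sets. For general $\X$ and $\Y$, apply it to Borel subsets of full measure, equipped with finer Polish topologies that have the same Borel sets \cite[Theorem 13.1]{kechris}.} We fix one optimal plan $\gamma$ and put
\begin{equation*}
    \Gamma:=\spt\gamma\cap(\X\times\Y).
\end{equation*}
For an optimal pair $(\phi,\psi)$, the function $c(x,y)-\phi(x)-\psi(y)$ is non-negative and has zero integral against $\gamma$. Hence
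\begin{equation}
\label{eq: compatibility}
    \phi(x)+\psi(y)=c(x,y)\qquad\gamma\text{-a.e.}
\end{equation}

\subsection{Choosing representatives}

The next lemma is the usual $c$-transform construction.

\begin{lemma}
\label{lem: representative}
Under Assumption \ref{ass: setting}, each element of $\Phi_c(\rho,\mu)$ agrees $\rho$-a.e.\ with a function $\phi:\X\to\R$ that obeys every Lipschitz bound common to the functions $c(\cdot,y)$, $y\in\Y$, and satisfies
\begin{equation}
\label{eq: supergradient}
    \phi(z)-\phi(x)\le c(z,y)-c(x,y)\qquad\text{for all }(x,y)\in\Gamma,\ z\in\X.
\end{equation}
\end{lemma}

\begin{proof}
Given an optimal pair $(\tilde\phi,\psi)$, set $\phi(z)=\inf_{y\in\Y}\{c(z,y)-\psi(y)\}$. Let $G\subseteq\Gamma$ be the set where $\tilde\phi(x)+\psi(y)=c(x,y)$. By \eqref{eq: compatibility} it has full $\gamma$-measure, so it is dense in $\Gamma$. For $(x,y)\in G$,
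\begin{equation*}
    \tilde\phi(x)\le\phi(x)\le c(x,y)-\psi(y)=\tilde\phi(x).
\end{equation*}
In particular the infimum $\phi$ is finite somewhere. It is therefore finite everywhere and inherits the Lipschitz bounds of the $c(\cdot,y)$. The display also shows that $\phi=\tilde\phi$ $\rho$-a.e. Finally, subtracting $\phi(x)=c(x,y)-\psi(y)$ from $\phi(z)\le c(z,y)-\psi(y)$ gives \eqref{eq: supergradient} on $G$, and hence on $\Gamma$ by continuity.
\end{proof}

In both proofs below, $\phi_0$ and $\phi_1$ are such representatives of two arbitrary potentials, and
\begin{equation*}
    u:=\phi_1-\phi_0.
\end{equation*}

\section{Qualitative uniqueness}
\label{sec: qualitative}

\subsection{Proof of Theorem \ref{thm: qualitative}: The difference has zero derivative}

Take $\X=\R^d$ and the compact set $\Y=\spt\mu$. Since $c$ is $\CC^1$, Assumption \ref{ass: setting} holds with $A(x)=\max_{y\in\Y}|c(x,y)|\le a(x)+\max_\Y b$, so optimisers exist. As $\Gamma$ is closed and $\Y$ is compact, the projection of $\Gamma$ to the first factor is closed. It has full $\rho$-measure, so it contains $\spt\rho$.

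Let $(x,y),(x',y')\in\Gamma$. Apply \eqref{eq: supergradient} to one potential at $(x,y)$ with $z=x'$, apply it to the other at $(x',y')$ with $z=x$, and add. Since the potentials can be taken in either order,
\begin{equation}
\label{eq: two point}
\begin{aligned}
    |u(x')-u(x)|&\le c(x',y)-c(x,y)+c(x,y')-c(x',y')\\
    &\le\|x'-x\|\max_{z\in[x,x']}\|\nabla_xc(z,y)-\nabla_xc(z,y')\|.
\end{aligned}
\end{equation}

Suppose that $x_n\to x$ in $\spt\rho$ with $x_n\ne x$, and choose $y_n$ with $(x_n,y_n)\in\Gamma$. Along a subsequence $y_n\to y$, and then $(x,y)\in\Gamma$. By \eqref{eq: two point} and the continuity of $\nabla_xc$, the ratio $|u(x_n)-u(x)|/\|x_n-x\|$ tends to zero along this subsequence. The original sequence was arbitrary, so at every $x\in\spt\rho$,
\begin{equation*}
    u(x')-u(x)=o(\|x'-x\|)\qquad\text{as }x'\to x\text{ in }\spt\rho.
\end{equation*}
Thus, for any Lipschitz curve $\omega$ in $\spt\rho$, the function $u\circ\omega$ has derivative zero everywhere, and is constant. Since such curves join any two points, $u$ equals a constant $l$ on $\spt\rho$. By \eqref{eq: compatibility}, the corresponding second components satisfy $\psi_1-\psi_0=-l$ $\mu$-a.e. \qed

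\section{Quantitative uniqueness}
\label{sec: quantitative}

\subsection{Proof of Theorem \ref{thm: quantitative}: Integrating opposite increments}

The cost is bounded, so Assumption \ref{ass: setting} holds and potentials exist. By Lemma \ref{lem: representative}, $\phi_0$ and $\phi_1$ are $L$-Lipschitz on $\X$. We may assume that $d_H(\spt\rho,\Omega)$ is finite. Fix $\delta>d_H(\spt\rho,\Omega)$ and $K>C_\Omega$, and define $h>0$ by
\begin{equation*}
    (Kh)^{1+\alpha}=\delta.
\end{equation*}
Join two given points $z',z\in\Omega$ by a curve $\omega:[0,1]\to\Omega$ with $\|\dot\omega\|_{L^\infty}+|\ddot\omega|([0,1])\le K$. Extend it to $\R$ by its endpoint values, and set
\begin{equation*}
    f_i:=\phi_i\circ\omega,\qquad V(t):=|\ddot\omega|((-\infty,t]).
\end{equation*}
The extension adds to $\dot\omega$ two jumps of size at most $\|\dot\omega\|_{L^\infty}$, so $0\le V\le2K$.

\smallskip
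\emph{The estimate at one point.} Fix $t\in\R$. The open ball $B_\delta(\omega(t))$ has positive $\rho$-measure, so there is $(x,y)\in\Gamma$ with $\|x-\omega(t)\|<\delta$. Replacing $x$ by $\omega(t)$ in \eqref{eq: supergradient} changes each side by at most $L\delta$. Hence the Lipschitz function $g(s):=c(\omega(s),y)$ satisfies
\begin{equation}
\label{eq: approximate}
    f_i(s)-f_i(t)\le g(s)-g(t)+2L\delta\qquad\text{for all }s\in\R,\ i=0,1.
\end{equation}
Since $\dot g=\langle\nabla_xc(\omega,y),\dot\omega\rangle$ a.e., the bounds \eqref{eq: cost} give, for a.e.\ $s\in[t,t+h]$,
\begin{equation*}
    |\dot g(s)-\dot g(s-h)|\le L(Kh)^\alpha K+L\big(V(t+h)-V(t-h)\big).
\end{equation*}
Add \eqref{eq: approximate} for $f_1$ at $s=t+h$ to \eqref{eq: approximate} for $f_0$ at $s=t-h$. By the choice of $h$,
\begin{equation}
\label{eq: key}
\begin{aligned}
    \big[f_1(t+h)-f_1(t)\big]+\big[f_0(t-h)-f_0(t)\big]
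    &\le4L\delta+\int_t^{t+h}\big(\dot g(s)-\dot g(s-h)\big)\di s\\
    &\le5L\delta+Lh\big(V(t+h)-V(t-h)\big).
\end{aligned}
\end{equation}
The first and last expressions do not involve the chosen pair $(x,y)$, so we may integrate them in $t$.

\smallskip
\emph{Integration.} If a bounded measurable function $f$ is constant on $(-\infty,0)$ and on $(1,+\infty)$, then a change of variables gives
\begin{equation*}
    \frac1h\int_{-h}^{1+h}\big(f(t\pm h)-f(t)\big)\di t=\pm\big(f(+\infty)-f(-\infty)\big).
\end{equation*}
This applies to $f_0$, $f_1$ and $V$. Integrating \eqref{eq: key} over $[-h,1+h]$ and dividing by $h$, we obtain
\begin{equation*}
    u(z)-u(z')\le5L\delta\Big(\frac1h+2\Big)+4LKh
    =L\Big(5K\delta^{\alpha/(1+\alpha)}+10\delta+4\delta^{1/(1+\alpha)}\Big).
\end{equation*}
This bounds the oscillation of $u$ on $\Omega$. Each point of $\X\cap\spt\rho$ is within $\delta$ of $\Omega$, and $u$ is $2L$-Lipschitz, so its oscillation on $\X\cap\spt\rho$ is larger by at most $4L\delta$. The uniform distance from a function to the constants is half its oscillation, and $\delta^{1/(1+\alpha)}\le\delta^{\alpha/(1+\alpha)}+\delta$. Therefore
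\begin{equation*}
    \inf_{l\in\R}\|u-l\|_{L^\infty(\rho)}\le\frac L2\Big((5K+4)\,\delta^{\alpha/(1+\alpha)}+18\delta\Big).
\end{equation*}
Letting $K\downarrow C_\Omega$ and $\delta\downarrow d_H(\spt\rho,\Omega)$ proves the theorem. \qed

\begin{remark}[The Lipschitz bound on the cost]
\label{rmk: Lipschitz}
The first inequality in \eqref{eq: cost} is automatic when $\X$ is convex, or when $c$ is the restriction of a function in $\CC^{1,\alpha}(\R^d\times\R^d)$. It is used for general $\X$ in the proof of \cite[Lemma 4.4]{ford}, and it cannot be omitted. Indeed, on $\X=\Y=\R\setminus\{0\}$ the cost $c=\mathbf 1_{\{xy<0\}}$ has zero gradient. Take $\rho=\mu$ uniform on $\{-\varepsilon,\varepsilon\}$ and $\Omega=\{\varepsilon\}$. Then $d_H(\spt\rho,\Omega)=2\varepsilon$, yet both $0$ and $\mathbf 1_{\{x>0\}}$ are potentials.
\end{remark}

\subsection{Example: Optimality of the exponent, non-uniqueness on an arc}

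We write points of $\R^d$ as $x=(x_1,\hat x)\in\R\times\R^{d-1}$.

\begin{proposition}
\label{prop: example}
There are a dimension $d$, a compact convex set $\X\subseteq\R^d$, a segment $\Omega\subseteq\X$ and a constant $R>0$ with the following property. Let $\alpha\in(0,1]$ and
\begin{equation*}
    c(x,y)=|x_1-y_1|^{1+\alpha}+\|\hat x-\hat y\|^2.
\end{equation*}
For each integer $n\ge1$ there are $\rho_n,\mu_n\in\PP(\X)$, whose supports are arcs, such that
\begin{equation*}
    d_H(\spt\rho_n,\Omega)\le Rn^{-(1+\alpha)}\qquad\text{and}\qquad\diam_{L^\infty}(\Phi_c(\rho_n,\mu_n))\ge\tfrac12n^{-\alpha}.
\end{equation*}
\end{proposition}

This cost belongs to $\CC^{1,\alpha}(\X\times\X)$, so the exponent in Theorem \ref{thm: quantitative} cannot be increased in general. For $\alpha=1$ it is the quadratic cost. Even for that cost, then, ``rectifiably connected'' cannot be replaced by ``path-connected'' in Theorem \ref{thm: qualitative}.

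\begin{proof}
Assouad's theorem \cite{assouad} states that if $(M,\varrho)$ is a doubling metric space and $0<\theta<1$, then $(M,\varrho^\theta)$ has a bi-Lipschitz embedding into some $\R^m$. Apply it to $\R/\Z$ with $\theta=1/2$ and rescale. This gives a continuous $1$-periodic map $w:\R\to\R^m$ such that
\begin{equation*}
    \|w(t)-w(s)\|^2\ge|t-s|\qquad\text{whenever }|t-s|\le\tfrac12.
\end{equation*}
Put $d=m+1$, $R=\max\|w\|$, $\X=[0,1]\times\overline B_R(0)$ and $\Omega=[0,1]\times\{0\}$. With $\varepsilon=n^{-(1+\alpha)}$, let $\rho_n$ and $\mu_n$ be the images of Lebesgue measure on $[0,1]$ under
\begin{equation*}
    x(t)=(t,\varepsilon w(nt))\qquad\text{and}\qquad y(t)=(t,w(nt)).
\end{equation*}
Their supports are arcs, and $d_H(\spt\rho_n,\Omega)\le R\varepsilon$. Set $P(t)=(\varepsilon^2-\varepsilon)\|w(nt)\|^2$, $Q(s)=(1-\varepsilon)\|w(ns)\|^2$ and $\kappa=\frac12n^{-\alpha}$. Expanding the square,
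\begin{equation*}
    c(x(t),y(s))-P(t)-Q(s)=|t-s|^{1+\alpha}+\varepsilon\|w(nt)-w(ns)\|^2\ge\kappa|t-s|.
\end{equation*}
The inequality comes from the first term when $|t-s|\ge1/(2n)$, and from the second term otherwise. For either choice of sign, the pair
\begin{equation*}
    \phi_\pm(x(t))=P(t)\pm\kappa t,\qquad\psi_\pm(y(s))=Q(s)\mp\kappa s
\end{equation*}
therefore satisfies the dual constraint on $\spt\rho_n\times\spt\mu_n$, with equality when $s=t$. Its dual value equals the cost of the plan sending $x(t)$ to $y(t)$, so both pairs are optimal. Finally, $(\phi_+-\phi_-)(x(t))=2\kappa t$, which is at distance $\kappa$ from the constants in $L^\infty(\rho_n)$.
\end{proof}

\end{document}
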